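# Deconvolution under Arbitrarily Dependent Right Censoring: An Identification Criterion and an Exact log log n Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a lifetime that is contaminated by an independent error with known density and then right censored, allowing any dependence between the true lifetime and the censoring time. Suppose the characteristic function of the error has no zeros and decays at least exponentially. Then the data identify the joint law of the two times, among laws with a given censoring distribution $G$, if and only if there is no interval on which $G$ dominates a positive multiple of Lebesgue measure. A singular $G$ need not be known. For ordinary smooth errors with finite mean, identification fails for every $G$. For normal errors and a known $G$ satisfying scaling conditions, we find the exact asymptotic pointwise minimax risk for the lifetime subdensity among subjects whose censoring time exceeds a fixed value. Under Sobolev smoothness $s>1/2$ it has order $(\log\log n)^{-(2s-1)/4}$.

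**Keywords** Deconvolution · Dependent censoring · Identifiability · Minimax risk

## 1 Introduction

Suppose that a lifetime $Z$ can be recorded only through

$$X=Z+E, \tag{1}$$

where the error $E$ has a known density $f_E$, and that $X$ is right censored by a variable $C$. The data are independent pairs

$$W_j=\min(X_j,C_j),\qquad \delta_j=I(X_j\le C_j),\qquad j=1,\dots,n. \tag{2}$$

Comte et al. [3] and Zhu et al. [16] study this model with $X$ and $C$ independent. The motivating example in [16] is age at menopause, censored by medical intervention. An intervention may well be related to the true age, even when the recording error is related to neither. We therefore assume only that $E$ is independent of $(Z,C)$. The law $P$ of $(Z,C)$ on $\mathbb R^2$ is arbitrary, and $G$ denotes the law of $C$.

Without measurement error, $P$ is not identified (Tsiatis [13], Peterson [10]). This is so even for discrete $G$, since mass on $\{Z>C\}$ can be moved freely in the $Z$ direction. Identification has been obtained from a known copula (Zheng and Klein [15]), from parametric copulas and margins (Czado and Van Keilegom [4]), from covariates (Heckman and Honoré [7]), and recently from an Archimedean copula with one excluded covariate (Tedesco [12]). Chesneau et al. [2] treat dependent competing risks by deconvolution, but their dependence comes from a common additive term acting on independent risks. We know of no earlier result that identifies an unrestricted $P$ from (2).

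Our first aim is to decide when the measurement error can take the place of such restrictions. For errors such as the normal and the Cauchy, it can do so exactly when $G$ dominates no positive multiple of Lebesgue measure on any interval. This covers every discrete and every singular continuous $G$. For ordinary smooth errors with finite mean, it never can.

Our second aim is to determine how accurately $P$ can then be estimated. In uncensored deconvolution, normal errors give rates that are powers of $\log n$ (Carroll and Hall [1], Fan [5]). For normal errors and censoring laws satisfying Assumption 2.1, we show that the pointwise minimax risk over a Sobolev class is a power of $\log\log n$, and we compute its constant. The estimator is constructed in Sect. 2. The theorems and proofs are in Sect. 3, and examples are in Sect. 4.

## 2 Non-parametric Estimator

Write $\varphi_g(t)=\int e^{itx}g(x)\,dx$, let $G(c)=P(C\le c)$, and let $Q_P$ be the law of $(W,\delta)$. Put

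$$U(x,c)=\iint f_E(x-z)\,I(u>c)\,P(dz,du).$$

Since $X=C$ has probability zero,

$$Q_P(dx,\delta=1)=U(x,x)\,dx,\qquad Q_P(dc,\delta=0)=P(X>c\mid C=c)\,G(dc). \tag{3}$$

Both expressions are linear in $P$, and we also use them for signed measures.

The data show $U$ only on its diagonal. Suppose that all $M_k=\sup|f_E^{(k)}|$ are finite, and let $V_k(c)=\partial_x^kU(x,c)|_{x=c}$. Then

$$|V_k(y)-\partial_x^kU(y,a)|\le M_k\,G((a,y]),\qquad a\le y. \tag{4}$$

So on an interval where $G$ has little mass, $V_k$ is close to a smooth function whose derivative is close to $V_{k+1}$. The estimator uses this fact repeatedly.

In the rest of this section $E\sim N(0,1)$, and $G$ is known and satisfies the following assumption.

**Assumption 2.1** $G$ is concentrated on $(0,1]$, and $c\in(0,1)$ is fixed. There are $\alpha>1$, $A\ge1$ and $\kappa\in(0,1]$ such that:

(i) $G(I)\ge |I|^\alpha/A$ for every interval $I=(a,b]\subset(0,1]$;

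(ii) for every such $I$ and every $\rho\in(0,1)$, some $J=(a',a'+\rho|I|]\subset I$ has $G(J)\le A\rho^\alpha G(I)$;

(iii) $G((c,c+r])\le Ar^\kappa$ for all $r>0$.

For $r<|I|$, let $I[r]$ be a subinterval of length $r$ supplied by (ii). Given conditional densities $f(\cdot\mid u)$ of $Z$ given $C=u$, the target at a fixed $z\in\mathbb R$ is

$$f(z,c)=\int_{(c,1]}f(z\mid u)\,G(du).$$

Under independent censoring it equals $(1-G(c))f_Z(z)$.

Fix $\eta\in(0,1)$, take $n$ large, and set

$$\theta=\frac{\alpha}{\alpha-1},\qquad m=\lceil\alpha\rceil,\qquad K=\Big\lfloor\frac{(1-\eta)\log\log n}{\log\theta}\Big\rfloor,\qquad r_k=\exp(-K^3\theta^{K-k}),\quad 0\le k\le K.$$

Let $p$ be a polynomial with $\int_0^1p(u)u^i\,du=I(i=0)$ for $0\le i<m$. For $J=(a,a+r_0]$ define

$$\hat V_0(J)=\frac1{nr_0}\sum_{j=1}^n\delta_j\,p\Big(\frac{W_j-a}{r_0}\Big)I(W_j\in J).$$

For $J=(a,a+r_k]$ with $k\ge1$, cut $J$ into $2m$ equal consecutive parts $I_1,\dots,I_{2m}$, and write $J_i=I_{2i-1}[r_{k-1}]=(a_i,a_i+r_{k-1}]$. Define

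$$\hat V_k(J)=\sum_{i=1}^m\lambda_i\hat V_{k-1}(J_i),$$

where the weights satisfy $\sum_i\lambda_iq(a_i)=q'(a)$ for all polynomials $q$ of degree less than $m$. We estimate $V_k(c)$ by $\hat V_k=\hat V_k(I_*[r_k])$, where $I_*=(c,c+e^{-K^2}]$.

Next let $H_k$ be the Hermite polynomials, $N_k=\sqrt{2^kk!}$, and $h_k(y)=\pi^{-1/4}N_k^{-1}H_k(y)e^{-y^2/2}$. The $h_k$ form an orthonormal basis of $L^2$, and $\varphi_{h_k}=\sqrt{2\pi}\,i^kh_k$ (Folland [6]). Sacko [11] uses this basis for uncensored deconvolution. Define $b_{kj}$ by $h_k(y)=\sum_{j\le k}b_{kj}f_E^{(j)}(-y)$, so that

$$\int h_k(y)f(c+y,c)\,dy=\sum_{j\le k}b_{kj}V_j(c). \tag{5}$$

With the kernel $\Lambda_T(y)=e^{-y^2/2}\sin(Ty)/(\pi y)$, put

$$S_n(T)=\sum_{k=0}^K\ell_k\sum_{j\le k}b_{kj}\hat V_j,\qquad \ell_k=\int\Lambda_T(z-c-y)h_k(y)\,dy.$$

Near the point $-1$, $G$ has no mass, so (ii) and (iii) hold there for every exponent. Let $S_n'$ and $K'$ be the versions of $S_n$ and $K$ with $c$ replaced by $-1$ and $\alpha$ replaced by the number $\alpha'$ satisfying $\alpha'/(\alpha'-1)=\theta^\eta$. With $T=(1-\eta)\sqrt{2K}$ and $T'=(1-\eta)\sqrt{2K'}$, the estimator is

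$$\hat f(z,c)=\begin{cases}S_n(T),&G(c)\ge1/2,\\ S_n(T)+S_n'(T')-S_n'(T),&G(c)<1/2.\end{cases} \tag{6}$$

## 3 Main Theorems

We distinguish two classes of errors.

**Assumption 3.1** $\varphi_{f_E}$ has no real zeros, and one of the following holds for all $t$, with positive constants $c_1,c_2,\gamma$.

(i) $E$ has finite mean, and $|\varphi_{f_E}(t)|\ge c_1\exp(-|t|^\beta/\gamma)$ for some $\beta\in(0,1)$.

(ii) $|\varphi_{f_E}(t)|\le c_2\exp(-|t|/\gamma)$.

In the terminology of Fan [5], (i) contains the ordinary smooth errors and the supersmooth errors of order below one, provided the mean is finite. Class (ii) contains the supersmooth errors of order at least one.

### 3.1 Case I: Ordinary Smooth Distribution

**Theorem 3.1** *Under Assumption 3.1 (i), for every $G$ there are distinct laws $P_+$ and $P_-$ with $C$-marginal $G$ and $Q_{P_+}=Q_{P_-}$.*

**Proof of Theorem 3.1** Choose $c_0$ with $G(c_0)>0$, and choose $\beta'\in(\beta,1)$. By Ingham [8] there is a real nonzero $v\in C_c^\infty$ with $\varphi_v(t)=O(\exp(-|t|^{\beta'}))$. Let $g$ be a translate of $(v*v)'$ supported in $(c_0,\infty)$.

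Since $\varphi_{f_E}'$ is bounded, $\varphi_g/\varphi_{f_E}$ and its derivative belong to $L^2$. Hence $\varphi_g/\varphi_{f_E}=\varphi_\nu$ for a real nonzero $\nu\in L^1$, with $f_E*\nu=g$ and $\int\nu=\int g=0$. Rescale so that the positive and negative parts $\nu^\pm$ are probability densities.

Under $P_\pm$, give $Z$ the conditional density $\nu^\pm$ when $C\le c_0$, and a common density when $C>c_0$. The uncensored parts in (3) differ by $g(x)G((x,c_0])$, which is zero for every $x$. The censored parts differ by $I(c\le c_0)\big(\int_c^\infty g\big)G(dc)$, which is also zero. ∎

### 3.2 Case II: Supersmooth Distribution

Call a finite measure $\mu$ *nowhere minorized* if there is no open interval $I\ne\emptyset$ and no $\varepsilon>0$ such that $\mu\ge\varepsilon\cdot\mathrm{Leb}$ on $I$.

**Theorem 3.2** *Let Assumption 3.1 (ii) hold.*

*(a) The map $P\mapsto Q_P$ is one-to-one on the laws with $C$-marginal $G$ if and only if $G$ is nowhere minorized.*

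*(b) If the $C$-marginal of $P$ is singular with respect to Lebesgue measure, then $Q_{P'}=Q_P$ implies $P'=P$, for every law $P'$ on $\mathbb R^2$.*

Under Assumption 3.1 (ii), $f_E$ extends to a bounded analytic function on a horizontal strip, so all $M_k$ are finite. The following lemma is the main step. It allows $C=\infty$ for later use.

**Lemma 3.1** *Let Assumption 3.1 (ii) hold. Let $\nu$ be a finite signed measure on $\mathbb R\times(-\infty,\infty]$ such that the second marginal $\mu$ of $|\nu|$ is nowhere minorized on $\mathbb R$. Define $U$ from $\nu$. If $U(x,x)=0$ for almost every $x$, then $\nu=0$.*

**Proof of Lemma 3.1** Inequality (4) holds with $\mu$ in place of $G$, so every $V_k$ is right continuous. In particular $V_0\equiv0$.

Suppose that $V_k\equiv0$. By (4),

$$|\partial_x^kU(x+r,x)-\partial_x^kU(x,x)|\le M_k\,\mu((x,x+r]).$$

Divide by $r$ and let $r\downarrow0$. This gives $|V_{k+1}(x)|\le M_k\mu'(x)$ almost everywhere, where $\mu'$ is the density of the absolutely continuous part of $\mu$. If $V_{k+1}(x_0)\ne0$, right continuity would bound $\mu'$ away from zero almost everywhere on an interval to the right of $x_0$. This is excluded, so $V_{k+1}\equiv0$.

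Thus, for each real $c$, the analytic function $U(\cdot,c)$ has all its derivatives equal to zero at $c$, and it vanishes identically. It is the convolution of $f_E$ with $\nu(\cdot\times(c,\infty])$, and $\varphi_{f_E}$ has no zeros. Therefore $\nu(\cdot\times(c,\infty])=0$ for all $c$, and $\nu=0$. ∎

**Proof of Theorem 3.2** For sufficiency in (a), apply Lemma 3.1 to $P-P'$, for which $\mu\le2G$.

For (b), analyticity of $f_E$ implies that $E$ is unbounded above. By (3), the $C$-marginal of any law then has the same null sets as its censored part. Hence the $C$-marginal of $P'$ is also singular, and Lemma 3.1 applies to $P-P'$.

For necessity in (a), let $G\ge\varepsilon\cdot\mathrm{Leb}$ on an open interval $I$. Take linearly independent real $a_1,a_2,a_3\in C_c^\infty$, and put $v_j=f_E*a_j$ and $v=(v_1,v_2,v_3)$. The $v_j$ are analytic and linearly independent, so the cross product $v\times v'$ does not vanish identically on $I$. Choose $\chi\in C_c^\infty(I)$ with $b=\chi\,(v\times v')\not\equiv0$. Then $b\cdot v=b\cdot v'=0$, and hence $b'\cdot v=0$.

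Let $\nu$ be the signed measure with density $-\sum_jb_j'(c)a_j'(z)$. It is nonzero, its density is bounded with compact support in $\mathbb R\times I$, and its $C$-marginal is zero. Its uncensored part is $b(x)\cdot v'(x)\,dx=0$, and its censored part is $b'(c)\cdot v(c)\,dc=0$. If $P_0=N(0,1)\otimes G$ and $t>0$ is small, then $P_0\pm t\nu$ are distinct laws with $C$-marginal $G$ and the same observable law. ∎

**Remark** If $C\ge c_0$ almost surely, then $U(x,x)=f_X(x)$ for $x<c_0$, and analytic continuation gives the marginal law of $Z$. Theorem 3.2 concerns the joint law, and it needs no gap in the support of $G$. In particular, for singular $G$ the observable law decides whether censoring is independent.

Let $Q_n$ be the empirical law of (2), and let $d$ metrize weak convergence. From a fixed countable weakly dense set of laws on $\mathbb R^2$, choose $\hat P_n$ so that $d(Q_{\hat P_n},Q_n)$ is within $1/n$ of its infimum. This estimator does not use $G$.

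**Corollary 3.1** *Under Assumption 3.1 (ii), if $G$ is singular, then $\hat P_n\to P$ weakly, almost surely.*

**Proof of Corollary 3.1** The map $P\mapsto Q_P$ is weakly continuous, so $Q_{\hat P_n}\to Q_P$ almost surely. We compactify, as in Kiefer and Wolfowitz [9]. Let $P'$ be a subsequential limit of $\hat P_n$ on $[-\infty,\infty]^2$.

The variable $W$ is a continuous function of $(Z,C,E)$ on $[-\infty,\infty]^2\times\mathbb R$, and its limiting law is carried by $\mathbb R$. So $P'$ gives no mass to $\{Z=-\infty\}$, $\{C=-\infty\}$ or $\{Z=C=\infty\}$. It follows that $\delta$ is almost surely continuous under $P'$, and $Q_{P'}=Q_P$.

As in Theorem 3.2 (b), the $C$-marginal of $P'$ is singular on $\mathbb R$. Points with $Z=\infty$ contribute nothing to the uncensored part. Lemma 3.1 therefore shows that the restriction of $P'$ to $\{Z<\infty\}$ equals $P$. This restriction has mass one, so $P'=P$. ∎

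### 3.3 Minimax Risk for Normal Error

Let $\|g\|_s^2=(2\pi)^{-1}\int|t|^{2s}|\varphi_g(t)|^2dt$. Let $\mathcal P(s,L)$ be the set of laws with $C$-marginal $G$ that have conditional densities with $\|f(\cdot\mid u)\|_s\le L$ for all $u$. For $s>1/2$ we use their continuous versions. Define

$$R_n=\inf_{\tilde f}\sup_{P\in\mathcal P(s,L)}\big(\mathbb E_P|\tilde f-f(z,c)|^2\big)^{1/2},$$

where the infimum is over all estimators based on (2) and on $G$. Write $G_*=\min\{G(c),1-G(c)\}$ and $\sigma_s=(\pi(2s-1))^{-1/2}$.

**Theorem 3.3** *Let $E\sim N(0,1)$, $s>1/2$, $L>0$ and $z\in\mathbb R$. Under Assumption 2.1, as $n\to\infty$,*

$$R_n=(1+o(1))\,G_*\,L\,\sigma_s\left(\frac{\log\frac{\alpha}{\alpha-1}}{2\log\log n}\right)^{(2s-1)/4}. \tag{7}$$

*The estimator (6) attains this constant up to a factor that tends to one as $\eta\to0$.*

The proof rests on two lemmas, one for each bound.

**Lemma 3.2** *Under the conditions of Theorem 3.3, for each $\eta\in(0,1)$ there is $\varepsilon>0$ such that, uniformly over $\mathcal P(s,L)$ and $0<T\le(1-\eta)\sqrt{2K}$,*

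$$\big(\mathbb E_P|S_n(T)-(\Lambda_T*f(\cdot,c))(z)|^2\big)^{1/2}=O(e^{-\varepsilon K}).$$

*The same holds with $S_n'$, $K'$ and $f_Z$ in place of $S_n$, $K$ and $f(\cdot,c)$.*

**Proof of Lemma 3.2** Every interval $J=(a,a+r_k]$ in the construction arises from $I_*$ by at most $K+1$ uses of Assumption 2.1 (ii). Hence

$$G(J)\le e^{\alpha K^2}\big(A(2m)^\alpha\big)^{K+1}r_k^\alpha.$$

For the normal density, $M_j\le j!$. By (4), Taylor's formula and $m\ge\alpha$, there is $B=e^{O(K^2)}$, $B\geq1$, such that for $j\le K$ and $y\in[a,a+r_k]$,

$$\Big|V_j(y)-\sum_{i<m}V_{j+i}(a)\frac{(y-a)^i}{i!}\Big|\le M_{j+m}r_k^m+M_jG(J)\le Br_k^\alpha. \tag{8}$$

The nodes $a_i$ are at least $r_k/(2m)$ apart. So there is $B_0\ge1$, depending only on $m$ and $p$, with $\sum_i|\lambda_i|\le B_0/r_k$ and $\sup_{[0,1]}|p|\le B_0$.

Let $e_k$ be the largest root mean squared error of $\hat V_k(J)$ as an estimator of $V_k(a)$, over the intervals of length $r_k$ in the construction. By (3) and (8),

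$$e_0\le B_0Br_0^\alpha+\frac{B_0}{r_0\sqrt n},\qquad e_k\le\frac{B_0}{r_k}\big(e_{k-1}+Br_k^\alpha\big).$$

Since $K^3\theta^K=o(\log n)$, we have $r_0=n^{-o(1)}$. Thus $e_0\le2B_0Br_0^{\alpha-1}$ for large $n$. The scales satisfy $r_{k-1}^{\alpha-1}=r_k^\alpha$, so induction gives

$$e_k\le(2B_0)^{k+1}Br_k^{\alpha-1}\le\exp\big(O(K^2)-(\alpha-1)K^3\big).$$

For $a\in[c,c+e^{-K^2}]$, (4) and Assumption 2.1 (iii) give

$$|V_k(a)-V_k(c)|\le M_{k+1}e^{-K^2}+M_kAe^{-\kappa K^2}.$$

Hence, for large $n$, every $\hat V_k$ with $k\le K$ estimates $V_k(c)$ with root mean squared error at most $e^{-\kappa K^2/2}$.

Taking Fourier transforms in the definition of $b_{kj}$ shows that $|b_{kj}|$ is $\sqrt{2\pi}\,\pi^{-1/4}/N_k$ times the absolute value of the $j$th coefficient of $H_k$. These absolute values sum to at most $2^kk!$, so $\sum_j|b_{kj}|\le2N_k$. Also $|\ell_k|\le\|\Lambda_T\|_2\le\sqrt T$. By (5), $S_n(T)$ therefore estimates

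$$\sum_{k\le K}\ell_k\int h_k(y)f(c+y,c)\,dy$$

with root mean squared error at most $\exp(O(K\log K)-\kappa K^2/2)$.

It remains to bound the terms with $k>K$. Put $y_0=z-c$. Then

$$\Lambda_T(y_0-y)=\frac1{2\pi}\int_{-T}^Te^{-(y-y_0)^2/2+it(y-y_0)}\,dt.$$

We use the generating function

$$\sum_kh_k(y)\frac{\zeta^k}{\sqrt{k!}}=\pi^{-1/4}\exp\big(-y^2/2+\sqrt2\,\zeta y-\zeta^2/2\big)$$

with $\sqrt2\,\zeta=y_0+it$. It shows that the squared moduli of the Hermite coefficients of the integrand are $\sqrt\pi$ times the Poisson probabilities with mean $(t^2+y_0^2)/2$. This mean is at most $(1-\eta)^2K+y_0^2/2$. Minkowski's inequality and the Poisson tail bound give $(\sum_{k>K}\ell_k^2)^{1/2}=O(e^{-\varepsilon K})$ for some $\varepsilon>0$. Since $\|f(\cdot,c)\|_2^2\le1+L^2$, the Cauchy–Schwarz inequality proves the first claim.

The same argument applies at the point $-1$, where $f(\cdot,-1)=f_Z$. ∎

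**Lemma 3.3** *Under the conditions of Theorem 3.3, fix $\eta\in(0,1/4)$, and now put $K=\lceil\log\log n/\log\theta\rceil$ and $T=(1+\eta)\sqrt{2K}$. For large $n$ there are $P_\pm\in\mathcal P(s,L)$ such that the total variation distance between $Q_{P_+}^{\otimes n}$ and $Q_{P_-}^{\otimes n}$ tends to zero, and*

$$\tfrac12\big(f_+(z,c)-f_-(z,c)\big)\ge(1-3\eta-o(1))\,G_*L\sigma_sT^{1/2-s}. \tag{9}$$

**Proof of Lemma 3.3** We start from a high-frequency perturbation and correct it $K+1$ times, until it almost vanishes from (3).

*Step 1: the initial perturbation.* By approximating a multiple of $|t|^{-2s}I(|t|>1)$, choose a real even $\psi\in C_c^\infty(\{|t|>1\})$ with

$$\frac1{2\pi}\int|t|^{2s}\psi^2\le(1-2\eta)^2L^2,\qquad \frac1{2\pi}\int\psi\ge(1-3\eta)L\sigma_s.$$

Let $a$ be the real Schwartz function with $\varphi_{a'}(t)=T^{-s-1/2}e^{itz}\psi(t/T)$. Then

$$\|a'\|_s\le(1-2\eta)L,\qquad a'(z)\ge(1-3\eta)L\sigma_sT^{1/2-s},\qquad \sup_y(1+y^2)|a'(y)|=O(T^{1/2-s}), \tag{10}$$

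and $\|\varphi_a\|_1=O(1)$. Consider the entire function

$$g(x)=e^{x^2/4}(f_E*a)(x)=\frac1{2\pi}\int\varphi_a(t)\,e^{x^2/4-itx-t^2/2}\,dt.$$

Let $x=u+\zeta$ with $u\in[0,1]$ and $|\zeta|=\rho\le T\le|t|$. The real part of the exponent is at most

$$\tfrac14+\tfrac\rho2+\tfrac{\rho^2}4-\tfrac12(t-\operatorname{Im}\zeta)^2\le\tfrac14+\tfrac\rho2+\tfrac{\rho^2}4-\tfrac12(T-\rho)^2.$$

Apply Cauchy's estimate with $\rho=\sqrt{2k}$, and take $\rho=0$ when $k=0$. For $k\ge1$, Stirling's formula gives $N_k\rho^{-k}e^{\rho^2/4}=O(k^{1/4})$. With $\tau=e^{-\eta^2K/4}$ we obtain, for large $n$,

$$\frac{N_k}{k!}\sup_{[0,1]}|g^{(k)}|\le e^{-\eta^2K+O(\sqrt K)}\le\tau^2,\qquad 0\le k\le K+1. \tag{11}$$

Define $w=G_*/(1-G(c))$ on $(c,1]$ and $w=-G_*/G(c)$ on $(0,c]$. Let $b(u)=\int_{(u,1]}w\,dG$. Then $|w|\le1$, $|b|\le1$, $b(0)=b(1)=0$ and $b(c)=G_*$.

*Step 2: the corrections.* Put $Y_{K+1}=b\,g^{(K+1)}$ on $[0,1]$. For $k=K,K-1,\dots,0$, divide $(0,1]$ into half-open cells of equal length $d_k$, to be chosen below. Define

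$$w_k=\frac1{G(I)}\int_IY_{k+1}(t)\,dt\ \text{ on each cell } I,\qquad Y_k(u)=\int_0^uY_{k+1}(t)\,dt-\int_{(0,u]}w_k\,dG.$$

Then $Y_k$ vanishes at the endpoints of all the cells. By Assumption 2.1 (i),

$$|Y_k|\le2d_k\sup|Y_{k+1}|,\qquad |w_k|\le Ad_k^{1-\alpha}\sup|Y_{k+1}|.$$

Set $y_k=N_k\sup|Y_k|/k!$ and $D=2A\sqrt{K+1}$. These bounds imply

$$y_k\le Dd_k\,y_{k+1},\qquad \frac{N_k}{k!}\sup|w_k|\le Dd_k^{1-\alpha}y_{k+1}.$$

Let $\xi_k=(2D)^{1-\alpha}\exp(-\theta^{K+1-k})$, so that $2D\xi_{k+1}^\theta=\xi_k$. For $k\ge1$ choose $1/d_k=\lfloor\xi_{k+1}^{-1/(\alpha-1)}\rfloor$, so that $d_k$ lies between $\xi_{k+1}^{1/(\alpha-1)}$ and twice that number. By (11), $y_{K+1}\le\tau^2\le\tau\xi_{K+1}$ for large $n$. Downward induction gives

$$y_k\le\tau\xi_k,\qquad \frac{N_k}{k!}\sup|w_k|\le D\tau,\qquad 1\le k\le K. \tag{12}$$

Finally take $d_0=1$. Since $\theta^K\ge\log n$ and $G((0,1])=1$,

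$$|Y_1|\le\tau/n,\qquad |w_0|\le\tau/n,\qquad |Y_0|\le2\tau/n. \tag{13}$$

*Step 3: the two laws.* Fourier transformation shows that $f_E*(\sqrt2\,\pi^{1/4}N_jh_j)(x)=x^je^{-x^2/4}$. Hence the function

$$\omega_{k,u}=\sqrt2\,\pi^{1/4}\sum_{j\le k}\binom kj(-u)^{k-j}N_jh_j$$

satisfies $f_E*\omega_{k,u}(x)=(x-u)^ke^{-x^2/4}$. Put $\tilde w_k=w_k-w\,g^{(k)}$ and

$$\nu(y\mid u)=w(u)a'(y)+R(y\mid u),\qquad R(y\mid u)=\sum_{k=0}^K\frac{\tilde w_k(u)}{k!}\,\omega_{k,u}'(y).$$

Let $\|q\|_*=\|q\|_s+\sup_y(1+y^2)|q(y)|$. Both $h_j'$ and $yh_j$ are combinations of $h_{j\pm1}$ with coefficients at most $\sqrt{j+1}$ in modulus, and $|h_j|\le1$. So $\|h_j'\|_*$ grows at most polynomially in $j$. Moreover,

$$\sum_{j\le k}\binom kj\frac{N_j}{N_k}\le\sum_{i\ge0}\frac{(k/2)^{i/2}}{i!}=e^{\sqrt{k/2}}.$$

Together with (11)–(13), this gives

$$\sup_u\|R(\cdot\mid u)\|_*\le\tau e^{O(\sqrt K)}. \tag{14}$$

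Let $f_0$ be a Cauchy density whose scale is so large that $\|f_0\|_s\le\eta L$. Define $P_\pm$ by the marginal $G$ and the conditional densities $f_0\pm\nu(\cdot\mid u)$. Each $\nu(\cdot\mid u)$ has integral zero. By (10) and (14), these functions are nonnegative for large $n$, the laws $P_\pm$ belong to $\mathcal P(s,L)$, and (9) holds.

*Step 4: the observable laws.* Put

$$\Gamma(x,u)=w(u)g(x)+\sum_{k=0}^K\tilde w_k(u)\frac{(x-u)^k}{k!},$$

$$H(x,u)=b(u)\Big[g(x)-\sum_{k=0}^Kg^{(k)}(u)\frac{(x-u)^k}{k!}\Big]+\sum_{k=0}^KY_k(u)\frac{(x-u)^k}{k!}.$$

Then $f_E*\nu(\cdot\mid u)(x)=\partial_x[e^{-x^2/4}\Gamma(x,u)]$, and $e^{-x^2/4}\Gamma(x,u)\to0$ as $x\to\infty$.

Differentiate $H$ in $u$ as a function of bounded variation, using $db=-w\,dG$ and $dY_k=Y_{k+1}\,du-w_k\,dG$. The $du$ terms telescope to

$$\big(Y_{K+1}(u)-b(u)g^{(K+1)}(u)\big)\frac{(x-u)^K}{K!}\,du=0.$$

The remaining terms equal $-\Gamma(x,u)\,G(du)$. Since $H(x,1)=0$, it follows that $H(x,u)=\int_{(u,1]}\Gamma(x,u')\,G(du')$. Also $H(x,0)=0$.

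By (3), the uncensored part of $\nu(y\mid u)\,dy\,G(du)$ therefore vanishes outside $[0,1]$. On $[0,1]$ its density is

$$\partial_x\big[e^{-x^2/4}H(x,u)\big]\Big|_{u=x}=e^{-x^2/4}\big(Y_1(x)-xY_0(x)/2\big).$$

Its censored part is

$$-e^{-u^2/4}\Gamma(u,u)\,G(du)=-e^{-u^2/4}w_0\,G(du).$$

By (13), $|Q_{P_+}-Q_{P_-}|$ has total mass at most $6\tau/n$. The total variation distance between the laws of the two samples is thus at most $3\tau$, which tends to zero. ∎

**Proof of Theorem 3.3** If two parameter values are $2\Delta$ apart and the laws of the samples have total variation distance $v$, every estimator has maximal mean absolute error at least $\Delta(1-v)$. This is Le Cam's two-point bound (see Tsybakov [14]). Apply it to Lemma 3.3 and let $\eta\to0$ to obtain the lower bound in (7).

For the upper bound, note that $1-\varphi_{\Lambda_T}(t)=\Pr(|t+E|>T)$. This is at most $e^{-T^2/8}$ for $|t|\le T/2$. At $t=Tu$ it tends to $I(|u|>1)$ for $|u|\ne1$. Let $q$ be continuous with $\|q\|_1\le1$ and $\|q\|_s<\infty$. Split the Fourier inversion integral at $|t|=T/2$, and apply the Cauchy–Schwarz inequality and dominated convergence to the outer part. This gives

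$$|q(z)-\Lambda_T*q(z)|\le(1+o(1))\,\sigma_s\|q\|_sT^{1/2-s}+Te^{-T^2/8}, \tag{15}$$

where the $o(1)$ term does not depend on $q$.

Take $K$, $T$ and $T'$ as in (6). If $G(c)\ge1/2$, then $\|f(\cdot,c)\|_s\le(1-G(c))L=G_*L$. By Lemma 3.2 and (15), the risk is at most $(1+o(1))G_*L\sigma_sT^{1/2-s}$.

If $G(c)<1/2$, put $q=f_Z-f(\cdot,c)$, so that $\|q\|_s\le G(c)L=G_*L$. By Lemma 3.2, up to a term with root mean square $O(e^{-\varepsilon K})$, the error $\hat f(z,c)-f(z,c)$ equals

$$(q-\Lambda_T*q)(z)-(f_Z-\Lambda_{T'}*f_Z)(z).$$

Since $T'/T\to\eta^{-1/2}$, (15) bounds the risk by

$$(1+o(1))\big(G_*+\eta^{(2s-1)/4}\big)L\sigma_sT^{1/2-s}.$$

In both cases $T^2\sim2(1-\eta)^3\log\log n/\log\theta$. Letting $\eta\to0$ completes the proof. ∎

**Remark** Each additional derivative $V_k$ reduces the available precision from $\epsilon$ to about $\epsilon^{(\alpha-1)/\alpha}$. The data thus reveal about $\log\log n/\log\theta$ derivatives, and Lemma 3.3 shows that no other method does better. Theorems 3.1 and 3.3 allow $Z$ to take any real value. Restricting its support would be a different problem.

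## 4 Examples

The first two examples have support $[0,1]$ and are singular, so Theorem 3.2 (b) and Corollary 3.1 apply to them. To check Assumption 2.1, we use the fact that an interval $I$ contains an open dyadic interval of every dyadic length at most $|I|/2$. It suffices to verify (ii) for $\rho\le1/8$, after enlarging $A$.

**Example 1** *Heaped censoring times.* For $\alpha>1$, give mass $(2^\alpha-2)2^{-\alpha l}$ to each point $j2^{-l}\in(0,1)$ with $j$ odd. An open dyadic interval of length $r$ then has mass exactly $r^\alpha$, which gives (i). Place $J$ inside an open dyadic subinterval of $I$ with length in $(\rho|I|,2\rho|I|]$. Then $G(J)\le(2\rho|I|)^\alpha$, and (ii) follows from (i). Condition (iii) holds at every dyadic $c$, so (7) holds at these points.

**Example 2** *Singular continuous censoring times.* Let the binary digits of $C$ be independent, each equal to $0$ with probability $p<1/2$, and put $\alpha=\log_2(1/p)$. A dyadic interval of length $2^{-l}$ has mass between $p^l$ and $(1-p)^l$, which gives (i), and (iii) for every $c$. For (ii), take a dyadic subinterval of $I$ of length greater than $|I|/4$. Its leftmost dyadic part with length in $(\rho|I|,2\rho|I|]$ has mass at most $(8\rho)^\alpha G(I)$. Hence (7) holds for every $c\in(0,1)$. As $p\uparrow1/2$, $G$ tends weakly to the uniform law and the constant in (7) tends to infinity.

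**Example 3** *Weibull and Gamma censoring times.* These laws, used in the simulations of [16], have densities bounded away from zero on some interval. By Theorem 3.2 (a), the joint law is not identified for them without a restriction on the dependence, even with normal errors and known $G$.
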